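# Ridge Bandits on Convex Decision Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ridge bandit, the reward of a vector $x$ is $f(\langle x,\theta\rangle)$ plus noise, where $\theta\in\mathbb R^d$ is unknown. Sharp rates are known when the decision set is the Euclidean ball. We determine the worst-case rates over all convex decision sets containing the origin. For links that are convex on $[0,1]$, the time needed to reach a fraction $\gamma$ of the largest inner product is governed by $\max_{d^{-1/2}\le s\le\gamma}d^2s^3/f(s)^2$. The upper and lower bounds agree up to logarithmic factors for every doubling link. For $f(s)=|s|^p$ with $p\ge1$, the minimax regret is $\widetilde\Theta(\min\{T,\,d^{\max\{1,\,p/2+1/4\}}\sqrt T\})$. In particular, bandit phase retrieval has minimax regret $\widetilde\Theta(d^{5/4}\sqrt T)$, strictly between the known bounds $d\sqrt T$ and $d^{3/2}\sqrt T$. The upper bound comes from a regularized estimator which either is accurate or leaves a residual that is itself a better decision.

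## 1 Introduction

We study ridge bandits [13, 8, 18]. In round $t=1,\dots,T$ a learner picks $x_t$ from a fixed set $\mathcal X\subset\mathbb R^d$ and observes $y_t=f(\langle x_t,\theta\rangle)+\eta_t$. Here $f$ is a link function, $\theta$ is unknown, and $\eta_t$ is noise. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f(\langle x,\theta\rangle)-f(\langle x_t,\theta\rangle)\Big).$$

When $f$ is flat near zero, a typical decision reveals almost nothing. The main cost is then the time spent finding a decision that is well aligned with $\theta$. On the unit ball, with $f(s)=|s|^p$ and $p\ge2$, this time is $\widetilde\Theta(d^p)$ and the minimax regret is $\widetilde\Theta(d^{p/2}\sqrt T)$ [13, 8, 18]. The tilde hides logarithmic factors.

These results use the fact that every direction of the ball can be played, so that a weak estimate of $\theta$ is immediately a useful decision. This fails for cubes, simplices and general polytopes. For general sets and even integers $p$, the available upper bound is $\widetilde O(d^{(p+1)/2}\sqrt T)$ [19, 15]. We close the gap for convex sets containing the origin, and neither of the known exponents turns out to be correct.

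Like the algorithms for the ball, ours repeatedly improves an incumbent decision by taking measurements near it. Two ingredients are different. We split $\mathbb R^d$ into a subspace where the decision set has small Gaussian width and a subspace where its symmetric hull contains the rescaled noise. We then regularize on the second subspace only, and use both the estimate and its residual to propose decisions.

**Overview of Results.** Theorem 1 bounds the time needed to reach any given alignment, by an algorithm that knows neither the link nor the size of $\theta$. Theorem 2 gives a corresponding lower bound on a polytope, against all adaptive algorithms. At alignment $s$, the worst convex set costs a factor $1/s$ more than the known upper bound for the ball. Theorem 3 derives the minimax regret for all power links.

### 1.1 Previous Works

Lattimore and Hao [13] proved that bandit phase retrieval, $f(s)=s^2$, has minimax regret $\widetilde\Theta(d\sqrt T)$ on the ball. Huang et al. [8] treated higher powers by noisy power iteration. Rajaraman, Han, Jiao and Ramchandran [18], the closest work to ours, studied general links on the ball. They identified the initial search, or burn-in, as a separate cost and bounded the learning trajectory from both sides. We measure progress as they do.

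For other decision sets, an integer power can be viewed as a linear function of $x^{\otimes p}$. Eluder dimension bounds [19] then give $\widetilde O(d^{(p+1)/2}\sqrt T)$. For $p=2$ this is also the rank-one bound of Lu, Meisami and Tewari [15]. Lattimore [12] allows general convex sets but *minimizes* a convex ridge function, whereas we maximize one.

Gaussian width has been used in linear bandits. Johnson, Sivakumar and Banerjee [9] set the regularization parameter of a norm-regularized estimator by combining martingale concentration with generic chaining, and we use this technique in Lemma 2. Maiti, Xu and Jamieson [16] show that a Gaussian width governs non-adaptive identification of a near-optimal arm. Our hard instance is a random polytope of the kind introduced by Gluskin [5].

Section 2 lists the results we cite. Section 3 gives the problem and the algorithm, and Section 4 gives the main theorems with examples. Section 5 outlines the analysis, Section 6 concludes, and the appendix contains the proofs.

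## 2 Background: Gaussian Width and Convex Geometry

Throughout, $C,c>0$ are absolute constants that may change from line to line, and $C_p,c_p$ depend only on $p$. The Euclidean norm is $\|\cdot\|$, and $g\sim N(0,I_d)$. The Gaussian width of a set $Q$ is $w(Q)=\mathbb E\sup_{v\in Q}\langle g,v\rangle$. A symmetric convex body $K$ is the unit ball of a norm $\|\cdot\|_K$, whose dual norm is $h(v)=\max_{a\in K}\langle a,v\rangle$.

**Fact 1** (Lewis; Figiel and Tomczak-Jaegermann; Pisier. See [4] and [17, Chapters 2–3]). *For every symmetric convex body $K\subset\mathbb R^d$ there is a positive definite matrix $S$ with $\mathbb E\|Sg\|_K\le1$ and $\mathbb E\,h(S^{-1}g)\le D:=Cd\log(2d)$.*

We take $D\ge60$. Let $E_\rho$ be the span of the eigenvectors of $S$ with eigenvalue at least $\rho$, and let $P_\rho$ be the orthogonal projection onto $E_\rho$. Then $\rho^2P_\rho\preceq S^2$ and $I-P_\rho\preceq\rho^2S^{-2}$. The mean of a convex function of a centered Gaussian is monotone in the covariance, so

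$$\mathbb E\|\rho P_\rho g\|_K\le1,\qquad \mathbb E\,h((I-P_\rho)g)\le\rho D. \tag{1}$$

**Fact 2** (generic chaining [20, Theorems 2.2.27 and 2.4.1]). *Suppose $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\sigma^2\|v\|^2}$ for all $v$. Let $Q=-Q$ be bounded and let $\Lambda\ge1$. With probability at least $1-Ce^{-\Lambda}$,*

$$\sup_{v\in Q}\langle\xi,v\rangle\le C\sigma\big(w(Q)+\sqrt\Lambda\operatorname{diam}Q\big)\le C\sigma\sqrt\Lambda\,w(Q).$$

**Fact 3** (two-function hypercontractivity [3, Chapter 10]). *Let $z,u$ be uniform sign vectors whose coordinate pairs are independent, each with correlation $\varrho\in[0,1]$. Then $\mathbb E[\psi(z)\phi(u)]\le\|\psi\|_{1+\varrho}\|\phi\|_{1+\varrho}$, with norms taken under the uniform measure.*

## 3 Ridge Bandits: Problem and Algorithm

### 3.1 Problem Setting

The *signal strength* is $r=\max_{x\in\mathcal X}|\langle x,\theta\rangle|$, and the *alignment* of a decision is $A(x)=|\langle x,\theta\rangle|/r$. We consider two goals: finding a decision with $A(x)\ge\gamma$ quickly, and minimizing regret. The time needed for $\gamma=1/2$ is the burn-in cost.

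### 3.2 Assumptions and Definitions

**Assumption 1.** $\mathcal X$ is compact and convex, contains $0$, and spans $\mathbb R^d$, where $d\ge2$. Also $0<r\le1$.

**Assumption 2.** The link $f:[-1,1]\to[-1,1]$ is even or odd, has $f(0)=0$, is convex on $[0,1]$, and is positive on $(0,1]$.

Hence $f(s)/s$ is nondecreasing and $f$ is strictly increasing on $(0,1]$. We use both properties often.

**Assumption 3.** Given the past and the learner's random choices up to round $t$, the noise satisfies $\mathbb Ee^{a\eta_t}\le e^{a^2/2}$ for all $a$. The lower bounds use independent $N(0,1)$ noise.

**Definition 1.** Let $K=\operatorname{conv}(\mathcal X\cup-\mathcal X)$, so that $h(\theta)=r$. Each $a\in K$ can be written as $tx^+-(1-t)x^-$ with $t\in[0,1]$ and $x^\pm\in\mathcal X$. We call $x^+$ and $x^-$ its *parts*. One of them satisfies $|\langle x^\pm,\theta\rangle|\ge|\langle a,\theta\rangle|$.

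**Definition 2.** For $0<a\le\gamma\le1/2$, let

$$\mathcal T(a,\gamma)=\max_{a\le s\le\gamma}\frac{d^2s^3}{f(rs)^2}.$$

### 3.3 Algorithm

By Lemma 5 in Appendix A, a linear change of coordinates provides $b_1,\dots,b_{2d}\in\mathcal X$ with

$$\sum_i b_ib_i^\top=I,\qquad \|a\|\le1\ \text{ for all } a\in K. \tag{2}$$

We apply Fact 1 in these coordinates.

The inputs are integers $N\ge d$ and $\Lambda$. Set $W=200\Lambda^2$ and $\nu=C_0\Lambda W\sqrt{d/N}$, where $C_0$ is a large constant. The algorithm uses two independent sources of randomness.

- $U=\frac14+U_1+\dots+U_\Lambda$, where the $U_j$ are independent and uniform on $[0,\frac1{4\Lambda}]$.
- A pair $(V,\varsigma)\in[0,\frac1{100}]\times\{\pm1\}$ such that $W\,\mathbb E[\varsigma P(V)]=P'(0)$ for every polynomial $P$ of degree at most $\Lambda$. Lemma 6 constructs it.

To *evaluate $x$ with $n$ plays*, play it $n$ times, compute the mean reward $\bar y$, and give it the score $|\bar y|-\sqrt{2\Lambda/n}$. The *record* $\ell$ is the highest score so far. The *incumbent* $\hat x$ is a decision that attained it.

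**Algorithm 1.**

1. *Screen.* For $j=0,\dots,\lceil\log_2 2d\rceil$, draw $2^j\Lambda$ of the $b_i$ uniformly with replacement. Evaluate each with $\lceil N/2^j\rceil$ plays.

Then run Steps 2–4 for $\lceil\log_2(2\sqrt d)\rceil$ epochs and return $(\hat x,\ell)$.

2. *Measure.* For each $i$, play $U\hat x+Vb_i$ a total of $\lceil N/d\rceil$ times, with fresh $(U,V,\varsigma)$ each time. Let $Y_i$ be the average of $W\varsigma y$ over these plays, and set $Y=\sum_iY_ib_i$.

3. *Estimate.* For each $\rho\in\{2^j/D:0\le j\le\lceil\log_2D\rceil\}$, set $\lambda=\nu/\rho$ and $R_\rho(v)=\max_{a\in K\cap E_\rho}\langle a,v\rangle$. Compute
$$\hat\theta_\rho=\arg\min_v\tfrac12\|Y-v\|^2+\lambda R_\rho(v),\qquad a_\rho=\frac{Y-\hat\theta_\rho}{\lambda},\qquad a'_\rho\in\arg\max_{a\in K}\langle a,\hat\theta_\rho\rangle.$$

4. *Select.* Evaluate $\hat x$ and the parts of every $a_\rho$ and $a'_\rho$, with $N$ plays each.

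#### 3.3.1 Discussion

**Step 1.** Evaluating every $b_i$ accurately would be too expensive. Screening finds a starting point and ensures that the much better points it missed have little total effect.

**Step 2.** The decisions are feasible because $\mathcal X$ is convex and contains $0$. The variable $U$ smooths the link, and $(V,\varsigma)$ extracts the derivative of the smoothed link, as in kernel gradient estimators [11]. Thus $Y$ is a noisy multiple of $\theta$.

**Steps 3 and 4.** By Moreau's decomposition, $Y-\hat\theta_\rho$ is the Euclidean projection of $Y$ onto $\lambda(K\cap E_\rho)$. In particular $a_\rho\in K$. The right value of $\rho$ depends on the unknown slope of the link, so we try a grid.

## 4 Learning Time and Regret Bounds for Ridge Bandits

**Theorem 1 (Upper Bound on Learning Time).** *Let $\gamma\in[\frac1{4\sqrt d},\frac12]$, $\delta\in(0,1)$ and $\Lambda\ge C\log(dN/\delta)$. Algorithm 1 uses at most $C\Lambda^2N$ rounds. With probability at least $1-\delta$, its output satisfies $\ell\le f(rA(\hat x))$ and, provided that*

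$$N\ge C\Lambda^7\,\mathcal T\Big(\frac1{16\sqrt d},\gamma\Big),$$

*it also satisfies $\ell\ge f(r\gamma)$. In that case $A(\hat x)\ge\gamma$.*

**Theorem 2 (Lower Bound on Learning Time).** *Fix $f$, $r$ and $N\ge1$. Let $s_0=C\sqrt{\log(dN)/d}$ and suppose that*

$$s_0\le\gamma\le\tfrac12,\qquad N\le c\,\mathcal T(s_0,\gamma).$$

*Then there is a symmetric polytope $\mathcal X$ in the unit ball with the following property. For every algorithm there is a $\theta$ with $\|\theta\|=h(\theta)=r$ such that, with probability at least $0.9$, $A(x_t)\le\gamma/2$ for all $t\le N$.*

The two values of $\mathcal T$ differ only in their left endpoints. If $f$ is *doubling*, meaning that $f(2s)/f(s)$ is bounded, they agree up to a polylogarithmic factor.

**Theorem 3 (Minimax Regret).** *Let $f(s)=|s|^p$ with $p\ge1$, and let $e_p=\max\{1,\frac p2+\frac14\}$. For every $\mathcal X$ there is an algorithm, which does not know $r$, such that for all $\theta$*

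$$\mathbb ER_T\le C_p\,d^{e_p}\sqrt T\log^{9/2}(dT).$$

*Conversely, for all $d\ge2$ and $T\ge1$ there is an $\mathcal X$ on which every algorithm has, for some $\theta$,*

$$\mathbb ER_T\ge c_p\min\{T,\,d^{e_p}\sqrt T\}\big/\log^{p/2}(dT).$$

### 4.1 Examples

The learning times below are for $r=1$ and the worst decision set.

**Example 1 (Linear).** For $f(s)=s$ and $\gamma\ge C\sqrt{\log(d)/d}$, reaching alignment $\gamma$ takes $\widetilde\Theta(d^2\gamma)$ rounds. On the ball, $\widetilde O(d^2\gamma^2)$ rounds suffice.

**Example 2 (Phase Retrieval).** For $f(s)=s^2$, the burn-in cost is $\widetilde\Theta(d^{5/2})$. The minimax regret is $\widetilde\Theta(d^{5/4}\sqrt T)$ once $T\ge d^{5/2}$.

**Example 3 (Powers).** For $f(s)=|s|^p$, the burn-in cost is $\widetilde\Theta(d^2+d^{p+1/2})$. The bottleneck moves from the end of the search to its beginning at $p=3/2$.

**Example 4 (Perturbed Cubic).** For $f(s)=(\varepsilon s+s^3)/2$ with $1/d\le\varepsilon\le1$, the burn-in cost is $\widetilde\Theta(d^2\varepsilon^{-3/2})$. The bottleneck lies at the intermediate alignment $s\asymp\sqrt\varepsilon$.

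## 5 Overview of the Analysis

For Theorems 1 and 2 we may take $r=1$, by replacing $f$ with $f(r\,\cdot)$ and $\theta$ with $\theta/r$. Write $\tau_i=\langle b_i,\theta\rangle$. By (2), $\theta=\sum_i\tau_ib_i$ and $\sum_i\tau_i^2=\|\theta\|^2\ge1$.

The first lemma describes the effect of screening (Appendix B).

**Lemma 1.** *With probability at least $1-Cd\Lambda^2e^{-\Lambda}$, the following hold. Every evaluation of a decision $x$ with $n$ plays has score in $[f(A(x))-2\sqrt{2\Lambda/n},\,f(A(x))]$. At all times after Step 1,*

$$\sum_{i:\,|\tau_i|>2A(\hat x)}f(|\tau_i|)^2\le128\Lambda^2d/N. \tag{3}$$

The second shows that Step 2 produces a linear measurement (Appendix B).

**Lemma 2.** *Condition on the start of an epoch at which $s=A(\hat x)>0$ and (3) holds. Then $Y=\pm\kappa\theta+e+\xi$, where the sign, $\kappa$ and $e$ are nonrandom, and*

$$\kappa\ge4f(s/4)/s,\qquad\|e\|\le\nu.$$

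*For each fixed bounded $Q=-Q$, we have $\sup_{v\in Q}\langle\xi,v\rangle\le\nu\,w(Q)$ with probability at least $1-Ce^{-\Lambda}$.*

The main step turns this measurement into a decision (Appendix C).

**Lemma 3.** *In the setting of Lemma 2, suppose $\alpha:=\kappa/\nu\ge1600\|\theta\|$. With probability at least $1-Ce^{-\Lambda}$, one of the points $a_\rho,a'_\rho$ of Step 3 satisfies*

$$|\langle a,\theta\rangle|\ge\min\Big\{\frac34,\ \frac{\alpha^2}{64000\,D}\Big\}.$$

Up to logarithms and constants, $\alpha^2\approx Nf(s)^2/(ds^2)$ and $D\approx d$. The alignment therefore doubles when $N\gtrsim d^2s^3/f(s)^2$, which gives Theorem 1.

For Theorem 2, the decision set is the symmetric hull of $e^m$ random vertices of a cube, where $m\asymp sd$. The next lemma says that $m$ nats of information about the parameter, combined with $m$ nats of freedom in choosing a vertex, rarely produce alignment of order $s$ (Appendix D).

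**Lemma 4.** *Let $\mu$ be uniform on $\Omega=\{\pm d^{-1/2}\}^d$, let $s\in(0,1]$, and let $m=sd/32$. Write $z\sim u$ if $|\langle z,u\rangle|>s/8$. If $\psi,\phi:\Omega\to[0,1]$ have means at least $e^{-m}$, then for independent $z,u$ with law $\mu$,*

$$\mathbb E\big[\psi(z)\phi(u)\mathbf 1\{z\sim u\}\big]\le2e^{-ds^2/512}\,\mathbb E\psi\,\mathbb E\phi.$$

An adaptive learner could still aim at the rare exceptional vertices. We show that there are only polynomially many, and that each is unlikely to be aligned with the parameter at the moment it becomes exceptional.

Theorem 3 follows by combining these results with an elimination phase (Appendix E).

## 6 Conclusions

We determined, up to logarithmic factors, the worst-case learning time for convex doubling links and the minimax regret for power links, over convex decision sets containing the origin. For $p\ge2$, leaving the ball costs a factor $\sqrt d$ in burn-in and $d^{1/4}$ in regret. The results are statistical, and we have not analyzed running time. The upper bounds do not cover nonconvex or changing decision sets.

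# Appendix

## A Definitions and Background

The first lemma gives a volumetric spanner [6], by a determinant exchange argument as in [1].

**Lemma 5.** *If a compact set $\mathcal A$ spans a $k$-dimensional space, there are $b_1,\dots,b_{2k}\in\mathcal A$ such that $\Sigma=\sum_ib_ib_i^\top$ is invertible on that space and $x^\top\Sigma^{-1}x\le1$ for all $x\in\mathcal A$.*

*Proof.* Choose the $b_i$ to maximize $\det\Sigma$. Add $x$ to the list and let $\Sigma'=\Sigma+xx^\top$. Deleting a vector $v$ from the enlarged list multiplies the determinant by $1-v^\top\Sigma'^{-1}v$. The $2k+1$ numbers $v^\top\Sigma'^{-1}v$ sum to $k$, and by maximality the one for $x$ is the smallest. It equals $t/(1+t)$ with $t=x^\top\Sigma^{-1}x$. Hence $t/(1+t)<1/2$ and $t<1$. ∎

**Lemma 6.** *The pair $(V,\varsigma)$ of Section 3.3 exists.*

*Proof.* Markov's inequality for polynomials gives $|P'(0)|\le200\Lambda^2\max_{[0,1/100]}|P|$ when $\deg P\le\Lambda$. By the Hahn–Banach and Riesz theorems, $P\mapsto P'(0)$ is integration against a signed measure on $[0,1/100]$ of total variation at most $W$. Divide its positive and negative parts by $W$ and label them $\varsigma=1$ and $\varsigma=-1$. Put any remaining probability at $V=0$, split equally between the two signs. ∎

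## B Screening and Measurement

**Proof of Lemma 1.** A mean of $n$ rewards is within $\sqrt{2\Lambda/n}$ of its expectation with probability at least $1-2e^{-\Lambda}$. There are at most $Cd\Lambda^2$ evaluations, which gives the first claim.

Order the indices so that $v_i=f(|\tau_i|)$ is nonincreasing. Given $i$, choose $j$ with $2d/i\le2^j\le4d/i$. The sample at level $j$ misses all of the first $i$ indices with probability at most $e^{-\Lambda}$. Outside these $2d$ events, every later incumbent satisfies

$$f(A(\hat x))\ge\ell\ge v_i-\sqrt{32\Lambda d/(iN)}\quad\text{for all } i.$$

If $|\tau_i|>2A(\hat x)$, then $v_i\ge2f(A(\hat x))$, and so $v_i^2\le128\Lambda d/(iN)$. Summing over $i$ and using $1+\log 2d\le\Lambda$ proves (3). ∎

**Proof of Lemma 2.** Replacing $\theta$ by $-\theta$ either preserves or negates all mean rewards. We may therefore assume $\langle\hat x,\theta\rangle=s$. Define

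$$G(z)=\mathbb Ef(s(U+z)),\qquad\kappa=G'(0)/s=\mathbb Ef'(sU).$$

Since $U\in[\frac14,\frac12]$, convexity gives $4f(s/4)/s\le\kappa\le2f(s)/s$.

Averaging over one $U_j$ turns a derivative into a difference quotient with step $1/(4\Lambda)$. Hence $|G^{(\Lambda)}(z)|\le(8\Lambda)^\Lambda$ for $|z|\le1/50$. On this interval, $G$ differs from its Taylor polynomial of degree $\Lambda-1$ at zero by at most $(8\Lambda/50)^\Lambda/\Lambda!\le2^{-\Lambda}$.

Let $e_i=\mathbb EY_i-\kappa\tau_i$. There are two cases.

- If $|\tau_i|\le2s$, then $|V\tau_i/s|\le1/50$ and $\mathbb EY_i=W\,\mathbb E[\varsigma G(V\tau_i/s)]$. The Taylor polynomial contributes exactly $\kappa\tau_i$, so $|e_i|\le W2^{-\Lambda}$.
- If $|\tau_i|>2s$, then $|Us+V\tau_i|\le|\tau_i|$ and $\kappa|\tau_i|\le2f(|\tau_i|)$. So $|e_i|\le(W+2)f(|\tau_i|)$.

Set $e=\sum_ie_ib_i$. By (2), (3) and $4^{-\Lambda}\le1/N$, we get $\|e\|^2\le\sum_ie_i^2\le CW^2\Lambda^2d/N\le\nu^2$.

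Finally let $\xi=\sum_i(Y_i-\mathbb EY_i)b_i$. Given the earlier plays, each term $W\varsigma y$ in $Y_i$ has mean $\mathbb EY_i$ and is sub-Gaussian with variance proxy $2W^2$. Multiplying conditional moment generating functions and using (2) gives

$$\mathbb Ee^{\langle\xi,v\rangle}\le\exp(W^2d\|v\|^2/N).$$

As in [9], we apply generic chaining to this martingale sum. Fact 2 gives the last claim. ∎

## C Upper Bound on Learning Time

**Proof of Lemma 3.** Change the sign of $\theta$ if necessary, so that $Y=\kappa\theta+e+\xi$. Since $\|\theta\|\ge1$, we have $\alpha\ge1600$ and hence $\nu\le\kappa/40$. Let $\rho$ be the largest grid value with $\rho D\le\alpha/20$, and write $P=P_\rho$.

Apply Lemma 2 to the sets $\rho PK^\circ$, $(I-P)K$ and $\{\pm P\theta\}$, where $K^\circ$ is the polar body. By (1), with the stated probability,

$$\|P\xi\|_K\le\nu/\rho=\lambda,\qquad h((I-P)\xi)\le\nu\rho D\le\kappa/20,\qquad|\langle P\xi,\theta\rangle|\le\nu\|\theta\|. \tag{4}$$

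Let $\Delta=\lambda a_\rho-P\xi$, which lies in $E_\rho$. Then

$$\hat\theta_\rho=\kappa\theta+e+(I-P)\xi-\Delta. \tag{5}$$

*Case 1: $\|\Delta\|\le\kappa/20$.* Since $h\le\|\cdot\|$, equations (4) and (5) give $h(\hat\theta_\rho-\kappa\theta)\le\kappa/8$. Therefore

$$\kappa\langle a'_\rho,\theta\rangle\ge h(\hat\theta_\rho)-\kappa/8\ge3\kappa/4.$$

*Case 2: $\|\Delta\|>\kappa/20$.* The point $\lambda a_\rho$ is the projection of $Y$ onto $\lambda(K\cap E_\rho)$, and this set contains $P\xi$ by (4). The optimality condition for the projection gives $\langle\hat\theta_\rho,\Delta\rangle\ge0$. Substituting (5), and using $\nu\le\|\Delta\|/2$,

$$\kappa\langle\theta,\Delta\rangle\ge\|\Delta\|^2-\nu\|\Delta\|\ge\tfrac12\|\Delta\|^2\ge\kappa^2/800.$$

Since $a_\rho=(\Delta+P\xi)/\lambda$, we obtain

$$\langle a_\rho,\theta\rangle\ge\rho\,(\alpha/800-\|\theta\|)\ge\rho\alpha/1600.$$

If $\rho$ is the top of the grid, then $\rho\ge1$ and the right side is at least $3/4$. Otherwise $\rho\ge\alpha/(40D)$ and it is at least $\alpha^2/(64000D)$. ∎

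**Proof of Theorem 1.** Step 1 has $O(\Lambda)$ levels of $O(\Lambda N)$ rounds. There are $O(\Lambda)$ epochs, each of $O(\Lambda N)$ rounds. The failure probabilities in Lemmas 1 and 3 total at most $\delta$, and we assume that no failure occurs. Lemma 1 gives $\ell\le f(A(\hat x))$.

Let $s_*=1/(4\sqrt d)$. The hypothesis on $N$ implies, with $C_1$ as large as we wish,

$$N\ge C_1\Lambda^7d^2s^3/f(s/4)^2\quad\text{for all } s\in[s_*,3\gamma/2]. \tag{6}$$

Take any $s$ in this range with $s\ge A(\hat x)$. If $|\tau_i|>2s$, then $|\tau_i|\le sf(|\tau_i|)/f(s)$. So (3) and (6) give

$$1\le\|\theta\|^2\le8ds^2+\frac{128\Lambda^2d}{N}\cdot\frac{s^2}{f(s)^2}<8ds^2+\frac12. \tag{7}$$

This is impossible for $s=s_*$. Hence $A(\hat x)>s_*$ after screening.

Next, (6) at $s_*$ gives $2\sqrt{2\Lambda/N}\le f(s_*)/3$. Evaluating a decision of alignment $s'\ge s_*$ in Step 4 therefore ensures

$$\ell\ge\tfrac23f(s')\ge f(2s'/3). \tag{8}$$

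Consider an epoch that starts with $s=A(\hat x)$. If $s>3\gamma/2$, then (8) applied to $\hat x$ gives $\ell\ge f(\gamma)$. Otherwise, Lemma 2, the bound $\nu^2\le C\Lambda^6d/N$ and (6) give $\alpha^2\ge cC_1\Lambda ds$. Also $\|\theta\|^2\le16ds^2$ by (7), and $D\le Cd\Lambda$. For large $C_1$, Lemma 3 thus provides a part with alignment at least $\min\{3/4,3s\}$. By (8), $\ell\ge f(\min\{1/2,2s\})$.

The record never decreases. By induction, $\ell\ge f(\min\{\gamma,2^js_*\})$ after $j\ge1$ epochs. After the last epoch this equals $f(\gamma)$. ∎

## D Lower Bound on Learning Time

**Proof of Lemma 4.** For $\beta>0$ and $\varrho=\tanh\beta\le\beta$,

$$e^{\beta d\langle z,u\rangle}=(\cosh\beta)^d\prod_j(1+\varrho\,d\,z_ju_j).$$

The product is the density of a $\varrho$-correlated pair. Moreover $\|\phi\|_{1+\varrho}\le(\mathbb E\phi)^{1/(1+\varrho)}\le e^{m\varrho}\mathbb E\phi$, and likewise for $\psi$. Fact 3 gives

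$$\mathbb E\big[\psi(z)\phi(u)e^{\beta d\langle z,u\rangle}\big]\le e^{d\beta^2/2+2m\beta}\,\mathbb E\psi\,\mathbb E\phi.$$

Markov's inequality with $\beta=s/16$ bounds the contribution of $\langle z,u\rangle>s/8$ by $e^{-ds^2/512}\mathbb E\psi\,\mathbb E\phi$. Replacing $z$ by $-z$ bounds the other tail. ∎

**Proof of Theorem 2.** Choose $s\in[s_0,\gamma]$ with $Nf(s)^2\le c\,d^2s^3$. Use the notation of Lemma 4 and set

$$k=m/10,\qquad M=\lfloor e^m\rfloor,\qquad\delta=2e^{-ds^2/512}.$$

Then $\delta e^{-k}\ge e^{-m}$. By taking the constant in $s_0$ large, we can make $1/\delta$ and $e^k$ exceed any fixed power of $dN$.

Let $\tilde f(z)$ be the value of $f$ at the point of $[-s/2,s/2]$ nearest to $z$. By convexity, $\tilde f$ is Lipschitz with constant $L=2f(s)/s\le2$. The event $\{\max_{t\le N}|\langle x_t,\theta\rangle|\le s/2\}$ has the same probability under $f$ and $\tilde f$, since the two interactions coincide until it fails. We work with $\tilde f$ from now on.

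### D.1 The Polytope

A *history* is a sequence $H=(x_1,y_1,\dots,x_t,y_t)$ with $t\le N$ and all $\|x_i\|\le1$. It is *tame* if all $|y_i|\le y_{\max}:=1+\sqrt{2\log(200N)}$. Define

$$\pi_H(u)\propto\exp\sum_{i\le t}\Big(y_i\tilde f(\langle x_i,u\rangle)-\tfrac12\tilde f(\langle x_i,u\rangle)^2\Big),\qquad\mathbb E_\mu\pi_H=1.$$

This is the posterior density under the prior $\mu$, whatever the algorithm and the decision set. Put

$$\bar\pi_H=\min\{\pi_H,e^k\},\qquad q_H(z)=\mathbb E_{u}\big[\bar\pi_H(u)\mathbf 1\{z\sim u\}\big],$$

$$\Phi_H(u)=\bar\pi_H(u)\,\mathbf 1\{\max_i|\langle x_i,u\rangle|\le3s/8\},$$

where the expectation over $u$ is under $\mu$.

Let $\zeta=\min\{s/8,\,1/(1000Ny_{\max})\}$. Choose a finite set $\mathcal N$ of tame histories that approximates every tame history within $\zeta$ in each $x_i$ and each $y_i$. A volume bound allows $n:=\lceil\log|\mathcal N|\rceil+10\le C(dN)^2$. The approximation changes the exponent above by at most $5Ny_{\max}\zeta$. It therefore changes $\pi_H$, $\bar\pi_H$ and $q_H$ by factors in $[e^{-0.01},e^{0.01}]$.

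We claim that there are $z_1,\dots,z_M\in\Omega$ spanning $\mathbb R^d$ such that, for every $H\in\mathcal N$:

- **(a)** at most $n$ indices $i$ have $q_H(z_i)>\delta$;
- **(b)** $\frac1M\sum_i\Phi_H(z_i)\ge\mathbb E_\mu\Phi_H-0.01$.

Draw the $z_i$ independently from $\mu$, and let $B=\{z:q_H(z)>\delta\}$. Suppose that $\mu(B)\ge e^{-m}$. Since $B$ is nonempty, $\phi=e^{-k}\bar\pi_H$ has mean at least $\delta e^{-k}\ge e^{-m}$. Lemma 4 with $\psi=\mathbf 1_B$ then shows that the average of $q_H$ over $B$ is at most $\delta$, a contradiction. Hence $M\mu(B)\le1$, and (a) fails with probability at most $1/n!\le e^{-n}$.

By Hoeffding's inequality, (b) fails with probability at most $\exp(-2\cdot10^{-4}Me^{-2k})\le e^{-n}$. A random vertex avoids any given proper subspace with probability at least $1/2$, so spanning fails with probability at most $2d/M$. A union bound proves the claim.

Fix such points and let $\mathcal X=\operatorname{conv}\{\pm z_1,\dots,\pm z_M\}$. Each $z_i$ has $\|z_i\|=h(z_i)=1$. We will average over $\theta\in\{z_1,\dots,z_M\}$, so it suffices to consider deterministic algorithms.

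### D.2 A Parameter Drawn from the Whole Cube

First run the algorithm on $\mathcal X$ with a parameter $u$ drawn from $\mu$. Let $H_t$ be the history after $t$ rounds, and abbreviate $\pi_{H_t},q_{H_t}$ to $\pi_t,q_t$. Let $\mathbb P_u$ be the law of $H_N$ given $u$, and let $\bar{\mathbb P}$ be its average over $\mu$.

**The posterior stays spread out.** Let $u^{(j)}$ be $u$ with coordinate $j$ flipped. Independence of the coordinates, convexity of KL divergence, and the chain rule give

$$I(u;H_N)\le\sum_jI(u_j;H_N\mid u_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(j)}})\le\frac{2L^2}d\,\mathbb E\sum_{t\le N}\|x_t\|^2\le8c\,sd.$$

Given $u$, the process $1/\pi_t(u)$ is a likelihood ratio, and so is a positive martingale with mean one. Thus $\log\pi_t(u)$ is a submartingale whose negative part has mean at most one. Also $\mathbb E\log\pi_N(u)=I(u;H_N)$. Recalling that $k=sd/320$, Doob's inequality gives, for small $c$,

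$$\Pr\Big[\max_{t\le N}\pi_t(u)>e^k\Big]\le\frac{8c\,sd+1}{k}\le0.01.$$

The history is tame with probability at least $0.99$. Let $\mathcal G$ be the event that $H_N$ is tame and $\pi_t(u)\le e^k$ for all $t$. Then $\Pr[\mathcal G]\ge0.98$.

**Exceptional vertices are not aligned.** By the definition of $q_t$,

$$\Pr\big[z_i\sim u,\ \pi_t(u)\le e^k\mid H_t\big]\le q_t(z_i). \tag{9}$$

Hoeffding's inequality gives $q_0\le\delta$. Say that $i$ is *flagged at time $t$* if $H_t$ is tame and $q_{t-1}(z_i)\le2\delta<q_t(z_i)$. By (a) and the approximation property, at most $n$ indices are flagged at each time.

One tame observation multiplies the posterior density by at most $e^{2y_{\max}+1}\le CN$. So an index flagged at time $t$ has $q_t(z_i)\le CN\delta$. Let $\mathcal F$ be the event that $z_i\sim u$ for some index $i$ that is ever flagged. By (9),

$$\Pr[\mathcal F\cap\mathcal G]\le CN^2n\delta.$$

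**The other vertices contribute little.** Write $x_t=\sum_i\omega_iz_i$, where $\sum_i|\omega_i|\le1$ and $\omega$ is determined by $H_{t-1}$. Then

$$|\langle x_t,u\rangle|\le s/8+\sum_i|\omega_i|\mathbf 1\{z_i\sim u\}.$$

On $\mathcal G$, every index with $q_{t-1}(z_i)>2\delta$ has already been flagged. So on $\mathcal G\setminus\mathcal F$, only indices with $q_{t-1}(z_i)\le2\delta$ contribute to the sum. By (9) and Markov's inequality,

$$\Pr\big[\mathcal G\setminus\mathcal F,\ |\langle x_t,u\rangle|>s/4\big]\le16\delta/s.$$

Since $CN^2n\delta+16N\delta/s\le0.01$, we conclude that

$$\Pr\Big[\mathcal G,\ \max_{t\le N}|\langle x_t,u\rangle|\le s/4\Big]\ge0.97. \tag{10}$$

### D.3 A Parameter Drawn from the Vertices

For tame $H_N$, let $H'\in\mathcal N$ be its approximation. The law $\mathbb P_{z_i}$ has density $\pi_N(z_i)$ with respect to $\bar{\mathbb P}$. Using $\zeta\le s/8$, then (b), and then (10),

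$$\begin{aligned}\frac1M\sum_i\mathbb P_{z_i}\Big[\max_t|\langle x_t,z_i\rangle|\le\frac s2\Big]&\ge e^{-0.01}\,\bar{\mathbb E}\Big[\mathbf 1_{\rm tame}\,\frac1M\sum_i\Phi_{H'}(z_i)\Big]\\&\ge e^{-0.01}\Big(\bar{\mathbb E}\big[\mathbf 1_{\rm tame}\,\mathbb E_\mu\Phi_{H'}\big]-0.01\Big)\\&\ge e^{-0.01}\big(0.97e^{-0.01}-0.01\big)>0.9.\end{aligned}$$

Since $s\le\gamma$, some $\theta=z_i$ satisfies the theorem. ∎

## E Regret Bounds

### E.1 Upper Bound in Theorem 3

Take $\Lambda=\lceil C\log(dT)\rceil$. Then all guarantees used within the first $T$ rounds hold together with probability at least $1-1/T$. Failure adds at most one to the expected regret, so we assume that they hold.

**Search.** Let $B=C_p\Lambda^7d^{2e_p}$, so that $N\ge B/r^{2p}$ implies the hypothesis of Theorem 1 with $\gamma=1/2$. Run Algorithm 1 with $N=d,2d,4d,\dots$, and stop when it returns $\ell\ge\sqrt{B/N}$.

Since $\ell\le r^p$, stopping implies $N\ge B/r^{2p}$. At that point $A(\hat x)\ge1/2$ and $\hat r:=\ell^{1/p}\in[r/2,r]$. Conversely, the search stops once $N\ge4^pB/r^{2p}$. Its regret is at most

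$$r^p\min\{T,\ C_p\Lambda^2B/r^{2p}\}\le C_p\Lambda\sqrt{BT}. \tag{11}$$

**Refinement.** Suppose that $|\langle x,\theta\rangle|\ge r/4$ on a compact set $\mathcal A\subset\mathcal X$, and that the signs of these inner products are known. Play each point of the spanner of $\mathcal A$ from Lemma 5 a total of $n$ times. Estimate $|\langle b_i,\theta\rangle|$ by the $p$-th root of the positive part of the mean reward.

Since $|a^p-b^p|\ge b^{p-1}|a-b|$ for $a,b\ge0$, each error is at most $C_pr^{1-p}\sqrt{\Lambda/n}$. Least squares then gives a linear estimate whose error on $\mathcal A$ is at most $\sqrt{2d}$ times this. Choosing $n$ in terms of $\hat r$, we obtain accuracy $\varepsilon\hat r$ on $\mathcal A$, for $\varepsilon\le1$, within

$$C_p\Lambda d^2/(\varepsilon^2r^{2p})\ \text{ rounds}. \tag{12}$$

**Elimination.** We finish with phased elimination [14]. Since $f$ is even, we may assume $\langle\hat x,\theta\rangle>0$. Let $\varepsilon_j=2^{-j-4}$ and $\mathcal A_0=\mathcal X$.

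In phase $0$, apply refinement with $\varepsilon=1/256$ to $\frac78\hat x+\frac18\mathcal X$, where all inner products are at least $5r/16$. This set contains $\frac78\hat x$, so by linearity the estimate $\hat\theta_0$ has error at most $\varepsilon_0\hat r$ on $\mathcal A_0$.

Given $\hat\theta_j$ with error at most $\varepsilon_j\hat r$ on $\mathcal A_j$, let

$$\mathcal A_{j+1}=\Big\{x\in\mathcal A_j:\ |\langle x,\hat\theta_j\rangle|\ge\max_{x'\in\mathcal A_j}|\langle x',\hat\theta_j\rangle|-2\varepsilon_j\hat r\Big\}.$$

This set retains every optimal decision. Its points have alignment at least $1-4\varepsilon_j\ge3/4$, and $\hat\theta_j$ gives their signs correctly. Phase $j+1$ applies refinement to $\mathcal A_{j+1}$ with accuracy $\varepsilon_{j+1}\hat r$.

A round of phase $j$ has regret at most $C_p\varepsilon_jr^p$. If the phase lasts $n_j$ rounds, (12) bounds its regret by $C_pd\sqrt{\Lambda n_j}$. The scheduled lengths grow geometrically, so there are $O(\Lambda)$ phases. By Cauchy–Schwarz their total regret is at most $C_p\Lambda d\sqrt T$. Adding (11) proves the upper bound. ∎

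### E.2 Lower Bound in Theorem 3

We first prove the bound $c_p\min\{T,d\sqrt T\}$ by the standard hypercube argument [14, Chapter 24]. Let $\mathcal X$ be the convex hull of $0$ and $\{1\}\times[-1,1]^{d-1}$. Let $\theta=(\frac12,\beta\sigma)$, where $\sigma=(\sigma_2,\dots,\sigma_d)$ is a uniform sign vector and

$$\beta=\min\Big\{\frac1{4(d-1)},\ \frac1{4p\sqrt T}\Big\}.$$

All inner products lie in $[0,r]$, and $r\in[\frac12,\frac34]$. A decision $x$ has regret at least

$$r^{p-1}(r-\langle x,\theta\rangle)\ge2^{1-p}\beta\,\#\{i\ge2:x_i\sigma_i\le0\}.$$

Flipping one sign changes the law of the history by at most $2p^2\beta^2T\le1/8$ in KL divergence, and hence by at most $1/4$ in total variation. Each index is therefore counted with probability at least $3/8$ in each round. This gives $\mathbb ER_T\ge c_p\min\{T,d\sqrt T\}$.

Let $s_0$ be as in Theorem 2 with $N=T$. The bound just proved suffices if $p\le3/2$. It also suffices if $s_0>1/2$, since then $d\le C\log(dT)$. In the remaining case, set

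$$r^{2p}=\min\{1,\ c\,d^2s_0^{3-2p}/T\}.$$

Theorem 2 applies with $\gamma=1/2$. With probability at least $0.9$, every round has regret at least $\frac34r^p$. Hence

$$\mathbb ER_T\ge c\,Tr^p\ge c_p\min\Big\{T,\ d^{p/2+1/4}\sqrt T\,\log^{3/4-p/2}(dT)\Big\},$$

which implies the stated bound. ∎
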